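\documentclass[10pt,aps,prl,twocolumn,amsmath,amssymb,floatfix]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{{\rm d}}
\newcommand{\cE}{{\cal E}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Exact Stability Boundaries of Grids and Stripes in Narrow-Band Spike-Timing Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Spike-timing-dependent plasticity can turn place cell input into hexagonal grid fields, stripes, or dispersed fields. We compute the stability boundaries of grids and stripes in the limit of a narrow-band learning kernel, treating the positivity of the weights exactly. The learning window then enters through one number $\beta$. For a purely quadratic weight bound, a nonlinearly stable grid of separated fields exists for $-3.7\lesssim\beta\lesssim0.60$, and stable stripes exist for $0.15\lesssim\beta\lesssim0.72$. The end points are sharp and are given by explicit equations. For $\beta\ge-0.9$ these stable states persist at small finite bandwidth, in compatible periodic arenas of any size. In the narrow-band limit we also give a stability criterion for every uniformly concave weight bound. Grids whose field radius is between $0.19$ and $0.35$ of their spacing are stable for all such bounds that do not make single synapses bistable. The measured ratio is about $0.3$.
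\end{abstract}

\maketitle

A grid cell fires whenever an animal passes a vertex of a hexagonal lattice~\cite{hafting}. The lattice may be produced by recurrent dynamics~\cite{burak} or learned from spatially tuned input~\cite{kropff,dordek,dalbis}; see~\cite{dorrell} for a review. Monsalve-Mercado and Leibold~\cite{ml} showed that theta phase precession~\cite{okeefe}, combined with spike-timing-dependent plasticity (STDP), supplies the Mexican-hat kernel that such learning needs. Their simulations gave stripes for a weak negative surround, hexagons for an intermediate one, and dispersed fields for a strong one. They left the boundary between hexagons and stripes open, because weights that are clipped at zero defeat the usual expansion in the pattern amplitude. That expansion underlies the classical theory of hexagons~\cite{ermentrout,golubitsky} and the bifurcation theory of noisy grid cell networks~\cite{carrillo}. The effect of positivity has been studied by comparing candidate lattices~\cite{dordek} and by replacing the constraint with a cubic term~\cite{sorscher}. To our knowledge, the range of stability under the exact constraint has not been determined.

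In this Letter we determine it for narrow-band kernels. We borrow three ideas: a kernel of finite rank makes rectification tractable~\cite{benyishai}, perturbations of hexagons separate by symmetry~\cite{golubitsky}, and non-polynomial energies can be evaluated from the distribution of values of a pattern~\cite{savitz}. For a hexagon this distribution is that of a three-step planar random walk~\cite{bswz}. The new step is to express all growth rates of perturbations through it, and to control their signs by its differential equation.

\paragraph*{Model.}
The weights $J(x)$ on a periodic arena obey the learning equation of~\cite{ml},
\begin{equation}\label{flow}
\dot J=\Gamma J+F(J),\qquad J\ge0 .
\end{equation}
Here $\Gamma J$ is a convolution, and where $J=0$ the right side is replaced by its positive part. We allow any smooth soft bound with $F(0)=0$ and $\sup F''<0$, and call it \emph{bistable} if $F'(0)>0$. Reference~\cite{ml} uses $F=F_0J(K-J)$. The \emph{purely quadratic} bound is the case $K=0$.

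Up to a positive factor, the kernel derived in~\cite{ml} is
\begin{equation}\label{kernel}
\Gamma(r)={\rm e}^{-\frac{r^2}{4\sigma^2}}\Bigl[c_0+c_1{\cal J}_0(qr)+c_2\frac r\sigma{\cal J}_1(qr)\Bigr].
\end{equation}
The ${\cal J}_i$ are Bessel functions, $\sigma$ is the place field width, and $q=(\omega-\omega_\theta)/v$ is the phase precession per unit length at running speed $v$. The coefficients $c_0,c_1,c_2$ are the integrals of $W(s){\rm e}^{-v^2s^2/4\sigma^2}$ against $1$, $\frac12\cos\omega s$ and $\frac{vs}{4\sigma}\sin\omega s$, where $W$ is the learning window.

We choose units with $q=1$, assume $c_1>0$, and divide $\Gamma$ by $2\sqrt\pi\sigma c_1$. Its Fourier transform is then
\begin{gather}
\hat\Gamma(k)=\beta_\sigma{\rm e}^{-\sigma^2k^2}+R(k),\qquad
\beta_\sigma=2\sqrt\pi\,\sigma\,c_0/c_1,\label{ft}\\
R=2\sqrt\pi\sigma\Bigl(1-\frac{c_2\partial_q}{c_1\sigma}\Bigr){\rm e}^{-\sigma^2(k^2+q^2)}{\cal I}_0(2\sigma^2kq)\Big|_{q=1},\nonumber
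\end{gather}
with the modified Bessel function ${\cal I}_0$. The \emph{narrow-band limit} is $\sigma\to\infty$ with $c_2/c_1=O(1/\sigma)$ and $\beta_\sigma\to\beta$. Every real $\beta$ is reached by nearly balanced windows, $\int W=O(1/\sigma)$. Negative $\beta$ means net depression.

The asymptotics of ${\cal I}_0$ give $R(k)-{\rm e}^{-\sigma^2(k-1)^2}\to0$ uniformly. On a fixed arena $\Gamma$ therefore tends to the \emph{ring kernel}
\begin{equation}\label{ring}
\Gamma J=PJ+\beta\av J ,
\end{equation}
where $\av\cdot$ is the spatial mean and $P$ projects on wave vectors of length one. With this kernel we take any hexagonal torus that has at least twelve such wave vectors, so that several orientations compete.

\paragraph*{Weight dynamics.}
Let $U(J)=-\int_0^JF$. Equation~(\ref{flow}) is the constrained gradient flow~\cite{brezis} of
\[
\cE(J)=\tfrac12\av{J\,\Gamma J}-\av{U(J)},\qquad \dot\cE=\av{\dot J^2}.
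\]
We work in the invariant set $0\le J\le J_{\max}$, with $J_{\max}$ large, and use the $L^2$ distance. A steady state is \emph{stable} if the set of its translates is a strict local maximum of $\cE$ and is Lyapunov stable. It is \emph{unstable} if it is not a local maximum.

Put $\Phi(u)=\max_{J\ge0}[uJ-U(J)]$ and $\phi=\Phi'$. The response $\phi$ vanishes below a threshold $u_0$. Above it, $\phi(u)$ is the larger root of $F(J)=-u$, and is increasing and strictly concave. If $F$ is bistable, $\phi$ jumps at $u_0<0$. Otherwise $\phi$ is continuous and $u_0=0$. Varying $J$ on small sets shows that every local maximum satisfies $J=\phi(u)$, where $u=\Gamma J$ is its drive.

Take unit wave vectors with $k_1+k_2+k_3=0$, set $\theta_j=k_j\cdot x$, and let $h=\sum_j\cos\theta_j$. For the ring kernel we consider solutions of $u=\Gamma\phi(u)$ of the form
\begin{equation}\label{state}
u=u_0+A(f-z),\qquad A>0 .
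\end{equation}
A \emph{grid} has $f=h$ and $-1<z<3$, which is the range where its fields $\{h>z\}$ are separated. \emph{Stripes} have $f=\cos\theta_1$ and $-1<z<1$. The mean square $n=\av{f^2}$ is $3/2$ and $1/2$, respectively. The level $z$ fixes the fraction $\nu$ of nonzero weights. For a grid it also fixes the ratio $R_g/l=(\sqrt3\nu/2\pi)^{1/2}$ of field radius to spacing~\cite{ml}.

Write $J=\psi(f-z)$, with profile $\psi(s)=\phi(u_0+As)$. Let $a$, $b$, $\gamma$ be the averages of $f$, $f^2$, $|\nabla f|^2$ under the normalized measure $\psi'(f-z)\,\dd x$, which includes the jump of $\psi$ if there is one. Define
\begin{equation}\label{S}
S=\frac1\gamma\begin{pmatrix}b&a\\ n\beta a&n\beta\end{pmatrix}.
\end{equation}

Since $3+2h$ is the squared length of a planar walk with three unit steps, Ref.~\cite{bswz} gives the density of $h$ on $[-3/2,3]$ as
\begin{equation}\label{dens}
p(s)=\frac{\sqrt3}{\pi(3+s)}\,{}_2F_1\Bigl(\tfrac13,\tfrac23;1;\frac{(3+2s)(3-s)^2}{2(3+s)^3}\Bigr).
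\end{equation}
Let $G(s)=\int_s^3s'p(s')\,\dd s'$. We define two functions, set to zero for $s>3$, and their integrals:
\begin{gather}
T_{\rm r}=4G-(3-s)(3+2s)p,\qquad T_{\rm f}=2G-3p,\nonumber\\
I_{\rm r,f}(z)=\int_{[0,\infty)}T_{\rm r,f}(z+s)\,\dd\psi(s).\label{I}
\end{gather}
They will govern rhombic deformations of a grid and waves of foreign orientation.

For the purely quadratic bound, $\psi\propto\sqrt s$. Each level $z$ then gives exactly one solution~(\ref{state}), at
\begin{equation}\label{beta}
\beta(z)=-\frac zn\,\frac{\av{f\,(f-z)_+^{1/2}}}{\av{(f-z)_+^{1/2}}} .
\end{equation}

\begin{theorem}\label{t1}
Take the ring kernel and $F=-F_0J^2$.

(a) $I_{\rm r}$ has exactly one zero $z_-$ in $(-1,3)$, and $I_{\rm f}$ has exactly one zero $z_+$ in $(0,3)$. A grid is stable if $z_-<z<z_+$ and unstable if $z\notin[z_-,z_+]$. Equation~(\ref{beta}) maps $(z_-,z_+)$ bijectively onto an interval $(\beta_1,\beta_3)$ that contains $0$.

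(b) Let $a=2{\sf E}/{\sf K}-1$, with complete elliptic integrals of parameter $(1-z)/2$. The equation $3|a|+4za=1$ has exactly two roots $z'_-<z'_+$ in $(-1,1)$. Stripes are stable between them and unstable if $z\notin[z'_-,z'_+]$. Equation~(\ref{beta}) maps $(z'_-,z'_+)$ bijectively onto an interval $(\beta_2,\beta_4)$ with $\beta_2>0$.

(c) In the stable cases the set of translates attracts all nearby solutions. In the unstable cases it is Lyapunov unstable.

(d) If $\beta<0$, every nonzero steady state contains more than $|\beta|$ wave vectors of length one.
\end{theorem}

For general $F$ we need three constants, shown below to be well defined. Let $s_1$ be the zero of $T_{\rm r}$ in $(-1,3)$. Let $s_2$ and $s_3$ be the zeros of $\int_s^3T_{\rm f}$ and of $T_{\rm f}$ in $(0,3)$. Table~\ref{tab} lists all values.

\begin{theorem}\label{t2}
Take the ring kernel and any soft bound $F$ as above.

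(a) A grid is stable if $I_{\rm r}(z)$, $I_{\rm f}(z)$ and both eigenvalues of $1-S$ are positive. It is unstable if one of these is negative. The same holds for stripes, with $1-2b-|a|$ in place of $I_{\rm r}$ and $I_{\rm f}$.

(b) If $s_1\le z\le s_2$, then $I_{\rm r},I_{\rm f}>0$ for every $F$, and the grid is stable for every $F$ that is not bistable. At every other level there is an unstable grid for some $\beta$ and some $F$ that is not bistable.

(c) Grids with $z\ge s_3$ and stripes with $\nu\le1/3$ are always unstable.
\end{theorem}

\begin{table}[b]
\caption{Boundaries. The decimals are numerical evaluations of the exactly defined constants and are not used in the proofs.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{llccc}
 & level & $\nu$ & $R_g/l$ & $\beta$\\ \hline
grids, $K=0$ & $z_+\approx2.11$ & 0.089 & 0.157 & $\beta_1\approx-3.7$\\
 & $z_-\approx-0.79$ & 0.63 & 0.415 & $\beta_3\approx0.60$\\
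stripes, $K=0$ & $z'_+\approx-0.109$ & 0.53 & & $\beta_2\approx0.15$\\
 & $z'_-\approx-0.815$ & 0.80 & & $\beta_4\approx0.72$\\
grids, any $F$ & $s_1\approx-0.29$ & 0.465 & 0.358 & \\
 & $s_2\approx1.79$ & 0.12 & 0.185 & \\
 & $s_3\approx2.41$ & 0.057 & 0.125 &
\end{tabular}
\end{ruledtabular}
\end{table}

The boundaries between grids and stripes carry over to the STDP kernel itself. The bandwidth needed for this does not depend on the size of the arena.

\begin{theorem}\label{t3}
Take $F=-F_0J^2$ and the kernels~(\ref{kernel}) along a narrow-band limit.

(a) Let $-0.9\le\beta<\beta_3$. For all large $\sigma$ there is a steady state with hexagonal symmetry that is stable on every torus on which it is periodic. Its wave number is $1+o(1/\sigma)$, and after rescaling it converges to the stable grid of Theorem~\ref{t1}. The same holds for stripes if $\beta_2<\beta<\beta_4$.

(b) Consider steady states on the hexagonal torus with lowest wave number $1+o(1/\sigma)$. Suppose that their rescaled drives converge in $C^2$ to that of a grid with $z<z_-$, or of stripes with $z\notin[z'_-,z'_+]$. Then they are unstable for large $\sigma$.
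\end{theorem}

\paragraph*{Linear theory at late times.}
Equation~(\ref{flow}) is not differentiable at the edges of the fields. Nevertheless, a linear operator decides nonlinear stability. The following lemma and Theorem~\ref{t3} are proved in the Supplementary Material.

\begin{lemma}\label{l1}
Let $\Gamma$ be a smooth even kernel on a torus, and let $u=\Gamma\phi(u)$ attain $u_0$ as a regular value. Then $\chi=\phi'(u)$ is a finite measure, and $L\zeta=\Gamma(\chi\zeta)$ is compact and self-adjoint on $L^2(\chi)$. It fixes the translation modes $\partial_iu$. If all eigenvalues on their orthogonal complement are below $1$, then $\phi(u)$ is stable. If an eigenvalue exceeds $1$, it is unstable. For the ring kernel and $F=-F_0J^2$, the conclusions of Theorem~\ref{t1}(c) hold in these two cases.
\end{lemma}

We now diagonalize $L$ for the ring kernel. Its eigenfunctions with nonzero eigenvalue lie in the range of $\Gamma$. Integration by parts gives $A\av\chi\gamma=\av{fJ}=nA$, so that
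\begin{equation}\label{norm}
\av\chi=n/\gamma .
\end{equation}
Hence $L$ acts on the span of $f$ and $1$ as the matrix $S$.

Two unit wave vectors are coupled only if their difference is in the reciprocal lattice of the pattern. For a grid, such a difference has length $1$, $\sqrt3$ or $2$. All chords of the unit circle with these difference vectors join points of the hexagon $\{\pm k_j\}$. Every other wave on the ring is therefore an eigenfunction, with eigenvalue $\av\chi$.

The remaining modes are the translations $\sin\theta_i-\sin\theta_j$, the rhombic modes $\cos\theta_i-\cos\theta_j$, and the phase mode $\sum\sin\theta_j$. They carry inequivalent nontrivial irreducible representations of the symmetry group of the hexagon. Their eigenvalues are therefore the quotients $\av{\chi\zeta^2}/\av{\zeta^2}$. From $\sum\theta_j=0$ one obtains
\begin{align*}
\textstyle\sum_{i<j}(\cos\theta_i-\cos\theta_j)^2&=2(3-h)(3+2h)-6|\nabla h|^2,\\
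\textstyle(\sum_j\sin\theta_j)^2&=4|\nabla h|^2-3(3-h)(1+h).
\end{align*}
The left sides have means $3$ and $3/2$. By eq.~(\ref{norm}), the foreign, rhombic and phase eigenvalues are below $1$ exactly when
\begin{equation}\label{three}
2\gamma>3,\qquad 4\gamma>9+3a-2b,\qquad \gamma<3+2a-b,
\end{equation}
respectively. Since $\av{g'(h)|\nabla h|^2}=\av{hg(h)}$ for smooth $g$, the conditional mean of $|\nabla h|^2$ given $h=s$ is $G(s)/p(s)$. The first two conditions thus read $I_{\rm f}>0$ and $I_{\rm r}>0$.

For stripes, the only couplings outside $\{0,\pm k_1\}$ join unit vectors that differ by $k_1$. They give the eigenvalues $(1\pm a)/2\gamma$. Uncoupled waves give $1/2\gamma$, and $\sin\theta_1$ is the translation mode. Since $\gamma=1-b$, the condition on these eigenvalues is
\begin{equation}\label{stripe}
2b+|a|<1 .
\end{equation}

It remains to examine $S$. By concavity, $r(s)=\psi(s)-s\psi'(s)$ is nonnegative, nondecreasing and not constant. Evaluate $r$ and $\psi'$ at $f-z$, and let $\bar f=\av{fJ}/\av J>0$. Then
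\begin{equation}\label{rho}
\begin{aligned}
\rho_1&:=\av{fr}/\av{\psi'}=\gamma-b+za>0,\\
\rho_0&:=\av r/\av{\psi'}=\gamma/\bar f-a+z>0,
\end{aligned}
\end{equation}
and $\rho_1>z\rho_0$. If $F$ is not bistable, then $n\beta=-z\bar f$, and $D=\gamma^2\det(1-S)$ equals
\begin{equation}\label{D}
\begin{aligned}
D&=(\gamma-b)(\gamma-n\beta)-n\beta a^2\\
&=\bar f\,[\,a(\rho_1-z\rho_0)+\rho_0\rho_1] .
\end{aligned}
\end{equation}
\emph{For such $F$, both eigenvalues of $S$ are below $1$ whenever $a\ge0$.} Indeed, $D>0$. For $z\ge0$ we have $\det S\le0$, and for $z<0$ eq.~(\ref{rho}) shows that both diagonal entries of $S$ are below $1$. Either fact excludes two eigenvalues above $1$.

If $a<0$, then also $z<0$, and we write $\alpha=-a$ and $\tau=-z$, so that $0<\alpha<\tau<1$.

\paragraph*{Positivity constraint.}
The constraint cuts off the integrals~(\ref{I}) at the level $z$. To follow their signs we need the following bounds.

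\begin{lemma}\label{l2}
Let $\Delta=(3-s)(3+2s)(1+s)$. On $(-1,3)$ we have $\Delta p'=-2G<0$ and
\begin{equation}\label{bounds}
\frac{3(1+s)}4<\frac{G}{(3-s)p}<\frac{6+5s}7 .
\end{equation}
\end{lemma}

\emph{Proof.} The moments $M_j=\av{(3+2h)^j}$ obey~\cite{bswz}
\[
(j+1)^2M_{j+1}-(10j^2+10j+3)M_j+9j^2M_{j-1}=0 .
\]
This says that $\int[(\Delta g')'-2sg]\,p=0$ for every polynomial $g$. Hence $(\Delta p')'=2sp$. By eq.~(\ref{dens}), $p$ is analytic on $(-1,3]$, and integration from $3$ gives $\Delta p'=-2G$.

Now let $y=s+\lambda(3-s)$, $N=(3+2s)(1+s)$, and $H=G-(3-s)yp$. Then $H(3)=0$ and
\[
H'=\frac{2y}N\,H+(3-s)\,p\,\Bigl[2\lambda-1+\frac{2y^2}N\Bigr].
\]
If the bracket has one sign, $H$ has the opposite sign on $(-1,3)$. For $\lambda=1/4$ the bracket is $(s-3)/[8(3+2s)]<0$. For $\lambda=2/7$ it is $(8s^2+15s+9)/(49N)>0$. This proves~(\ref{bounds}), and with it $G>0$.\eop

The lemma fixes the shapes of $T_{\rm r}$ and $T_{\rm f}$. First, $T_{\rm r}>s(3-s)p$, $T_{\rm r}(-\frac12)<0$, and
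\[
T_{\rm r}'=\frac{2G}{1+s}-3p>\tfrac32(1-s)p .
\]
So $T_{\rm r}$ increases on $(-1,1]$, has a single zero $s_1\in(-\frac12,0)$, and is positive on $(s_1,3)$.

Second, $T_{\rm f}>\frac32[2-(s-1)^2]\,p$ and $T_{\rm f}(3)<0$. The upper bound in~(\ref{bounds}) gives $T_{\rm f}'=6G/\Delta-2sp<0$ on $[1,3)$. So $T_{\rm f}$ changes sign once on $[0,3]$, at $s_3$. As $p$ decreases,
\[
\int_1^3T_{\rm f}>\tfrac32\,p(1+\sqrt2)\int_1^3[2-(s-1)^2]\,\dd s>0 .
\]
Hence $s_2$ is unique and lies in $(1,s_3)$.

\emph{Proof of Theorem~\ref{t2}.}
(a) Averaging the upper bound in~(\ref{bounds}) gives $7\gamma<18+9a-5b$. Subtracting the rhombic condition in~(\ref{three}) gives the phase condition, which is therefore redundant. Now Lemma~\ref{l1} proves (a). Eliminating $\gamma$ between the same two inequalities shows that
\begin{equation}\label{ab}
I_{\rm r}>0\quad\Longrightarrow\quad 2b<3+5a .
\end{equation}

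(b) We first note that
\begin{equation}\label{imp}
I_{\rm r}>0,\ z\le0\quad\Longrightarrow\quad I_{\rm f}>0 .
\end{equation}
If $a<0$, the rhombic condition and~(\ref{ab}) give $4\gamma>6-2a>6$. If $a\ge0$, eq.~(\ref{rho}) gives $\gamma>b$, so $6\gamma>9+3a\ge9$.

By concavity, $\dd\psi$ is a positive superposition of Lebesgue measures on intervals $(0,d)$, plus a possible atom at zero. By strict concavity, small values of $d$ carry positive weight. For $0\le z\le s_2$ every integral $\int_z^{z+d}T_{\rm f}$ is nonnegative, and it is positive for small $d$. Hence $I_{\rm f}>0$ there. Also $I_{\rm r}>0$ for $z\ge s_1$. With~(\ref{imp}), both are positive on $[s_1,s_2]$.

Suppose that $F$ is not bistable. We need to check $S$ only for $a<0$, and then $\alpha<\tau<\frac12$. The weighted law of $h$ has a decreasing density on $(-\tau,3)$, so it is a mixture of uniform laws on intervals that start at $-\tau$. Therefore
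\[
b+2\tau a+\tau^2\le\tfrac23(3+\tau)(a+\tau),
\]
which gives $b\le\frac{11}{12}-\frac43\alpha$. The rhombic condition then gives $\gamma>\frac74$, and so $\gamma-b>\frac56+\frac43\alpha\ge6\alpha^2$. Moreover $n\beta\le3\tau<\frac32$, so $\gamma-n\beta>\frac14$. Thus both diagonal entries of $S$ are below $1$, and $D>0$ by~(\ref{D}). The grid is stable.

For the last claim of (b), let $\psi$ be the inverse of $J+\epsilon J^2$ if $z>s_2$, and of $\epsilon(J+J^2)+J^{\lceil1/\epsilon\rceil}$ if $z<s_1$. Then $J=\psi(h-z)$ is a grid for $A=\av{hJ}/n$, $\beta=-zA/\av J$ and $F=-A\psi^{-1}$. As $\epsilon\to0$, we get $I_{\rm f}\to\int_z^3T_{\rm f}<0$ in the first case and $I_{\rm r}\to T_{\rm r}(z)<0$ in the second.

(c) For $z\ge s_3$ we have $I_{\rm f}<0$. Stripes with $\nu\le1/3$ have $z\ge\frac12$, so that $2b+a>1$.\eop

\emph{Proof of Theorem~\ref{t1}.}
Now $r=\psi/2$, so $\rho_1=\gamma/2$ and $\rho_0=\gamma/2\bar f$. Equation~(\ref{rho}) becomes
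\begin{equation}\label{hom}
\gamma=2(b-za)=2\bar f\,(a-z).
\end{equation}
Also $Lu=u/2$, so one eigenvalue of $S$ is $1/2$. The other is below $1$ exactly when $D>0$. This holds for $a\ge0$, and for $a<0$ it reads
\begin{equation}\label{fold}
2\tau\alpha<\gamma\Bigl(1-\frac\alpha{\tau-\alpha}\Bigr).
\end{equation}
Differentiating $u=\Gamma\phi(u)$ along the family gives $(1-L)\partial_zu=\beta'(z)\av J$, with $\partial_zu\ne0$. Hence $\beta(z)$ is strictly monotone on any interval where $D>0$. By~(\ref{beta}) it has the sign of $-z$.

(a) We show that $I_{\rm r}>0$ implies $D>0$. Let $a<0$. By~(\ref{hom}), the rhombic condition and~(\ref{ab}) read
\[
9-(3+2\tau)\alpha<5\gamma<15-(25+10\tau)\alpha .
\]
Therefore
\begin{equation}\label{alpha}
\alpha<\frac3{11+4\tau},\qquad 2\tau\alpha<\frac25,\qquad\gamma>\frac32 .
\end{equation}
Since $p$ decreases, $\bar f\le z+\frac35(3-z)<\frac95$. So $\tau-\alpha=\gamma/2\bar f>\frac5{12}$, and $\alpha/(\tau-\alpha)<\frac23$. The right side of~(\ref{fold}) thus exceeds $\frac12$, and~(\ref{fold}) holds.

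Next we count the zeros. The derivative of $\int_z^{z+d}T$ is $T(z+d)-T(z)$. It is positive for $T=T_{\rm r}$ and $z<s_1$, and negative for $T=T_{\rm f}$ and $1\le z<s_3$. Hence $I_{\rm r}$ increases strictly on $(-1,s_1]$ and is positive on $[s_1,3)$. Likewise $I_{\rm f}$ is positive on $[0,s_2]$, decreases strictly on $[s_2,s_3]$, and is negative on $[s_3,3)$. This gives a unique $z_+\in(s_2,s_3)$ and at most one zero $z_-$, which lies below $s_1$.

Suppose that $I_{\rm r}$ had no zero. Then~(\ref{alpha}) would give $a+1\ge\frac45$ in the limit $z\to-1$. But $(3+2s)^{3/4}p$ decreases, by Lemma~\ref{l2}. Substituting $s+1=x^2$, we get in the same limit
\[
a+1\le\frac1Z\int_0^2\frac{x^2\,\dd x}{(1+2x^2)^{3/4}}=\frac{2\sqrt3-Z}{3Z},
\]
where $Z=\int_0^2(1+2x^2)^{-3/4}\dd x$. The equality follows by differentiating $x(1+2x^2)^{1/4}$. The integrand of $Z$ has integral $2^{-3/2}{\rm B}(\frac12,\frac14)>1.854$ over $(0,\infty)$. On $(2,\infty)$ it is at most $(2x^2)^{-3/4}(1-\frac1{3x^2})$, whose integral is below $0.827$. Hence $Z>1.027$ and $a+1<\frac45$, a contradiction.

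So $z_-$ exists. Part (a) now follows from~(\ref{imp}) and Theorem~\ref{t2}(a).

(b) Put $m=(1-z)/2$ and substitute $\sin(\theta_1/2)=\sqrt m\sin\varphi$. This gives $a=2{\sf E}/{\sf K}-1$, which increases with $z$ from $-1$ to $1$. Standard tables give $a(-0.6)=0.04\ldots$ and $a(0)=0.45\ldots$. From~(\ref{hom}) and $\gamma=1-b$ we get $\gamma=\frac23(1-za)$, and~(\ref{stripe}) becomes $3|a|+4za<1$.

Where $a<0$, the left side is $\alpha(3+4\tau)$, which falls from $7$ to $0$ as $z$ increases. Where $a>0$ it is $a(3+4z)$, which increases wherever it is positive and exceeds $1$ at $z=0$. So there are exactly two roots, both negative.

Between the roots, $a<0$ implies $\tau>0.6$ and $\alpha<1/(3+4\tau)$. Then $\tau\alpha<\frac17$, $\gamma>\frac47$ and $\alpha<\tau/3$, so~(\ref{fold}) holds. Theorem~\ref{t2}(a) completes the proof of (b).

(c) This is the last statement of Lemma~\ref{l1}.

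(d) Let $g=PJ$ contain $N$ wave vectors. The drive is positive somewhere, so $\max g>|\beta|\av J$. Hence
\[
|\beta|\av{g^2}=|\beta|\av{gJ}<(\max g)^2\le N\av{g^2},
\]
and $N>|\beta|$.\eop

\paragraph*{Conclusion.}
For narrow-band STDP with a purely quadratic bound, the range of stable grids has two different ends. With growing net potentiation, a rhombic mode that favors one of the three waves destabilizes the grid, and it does so before the fields touch. With strong net depression, waves of other orientations invade. Stripes can be stable only under net potentiation. This is the order of regimes seen in the simulations of~\cite{ml}. The range of Theorem~\ref{t2}(b) contains the measured ratio $R_g/l\approx0.3$~\cite{hafting,ml}, so within the model, grids of that shape need no tuning of the weight bound to be stable.

The proofs require large $q\sigma$, whereas one cycle of precession per field gives $q\sigma\approx1.5$. As a heuristic check, the window used in~\cite{ml} has $\beta_\sigma\approx-0.7$, for which eq.~(\ref{beta}) gives $R_g/l\approx0.29$. The boundary $\beta_1$ is established only for the ring kernel. Bistable bounds can also pin states that are not local maxima of $\cE$, and we have not studied these. Nor have we classified other patterns, or determined which state is learned where several are stable.

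\section*{Supplementary Material}

\paragraph*{Proof of Lemma~\ref{l1}.}
For $\zeta$ supported near $\{u=u_0\}$, integration by parts gives
\[
\av{\phi'(u)\zeta}=-\av{\phi(u)\,{\rm div}(\zeta\nabla u/|\nabla u|^2)} .
\]
Elsewhere $\phi$ is smooth. Hence $\chi$ is finite and, as a functional on $C^1$, depends continuously on $u\in C^2$. So $u\mapsto\phi(u)$ is continuously differentiable from $C^2$ to $(C^1)^*$ near $u$. The operator $L$ has a smooth symmetric kernel, and differentiating $u=\Gamma\phi(u)$ gives $L\partial_iu=\partial_iu$.

Write $J=J_*+j$ with $J_*=\phi(u)$. Then
\begin{gather*}
\cE(J)-\cE(J_*)=\tfrac12\av{j\,\Gamma j}-B(j),\\
B(j)=\av{U(J)-uJ+\Phi(u)} .
\end{gather*}
Off the null set $\{u=u_0\}$, the integrand of $B$ is nonnegative and vanishes only at $j=0$. As $j$ is bounded, $B(j)\to0$ is equivalent to $j\to0$ in $L^2$. The definition of $\Phi(u+\zeta)$ and Taylor's formula give
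\begin{equation}\label{fenchel}
B(j)\ge\av{\zeta j}-\tfrac12\av{\chi\zeta^2}+o(\|\zeta\|_{C^2}^2),
\end{equation}
with equality if $J=\phi(u+\zeta)$.

Suppose that $L\zeta=\lambda\zeta$ with $\lambda>1$. Then $\zeta$ is smooth, and $J=\phi(u+\epsilon\zeta)$ has
\[
\cE(J)-\cE(J_*)=\tfrac12\epsilon^2(\lambda-1)\av{\chi\zeta^2}+o(\epsilon^2)>0 .
\]
So $J_*$ is unstable.

Suppose instead that all nontranslational eigenvalues are below $1$. By the implicit function theorem, any $J$ near $J_*$ can be translated slightly so that $\av{j\nabla u}=0$. We claim that, for some $\delta>0$, all such small $j$ satisfy
\[
\tfrac12\av{j\,\Gamma j}\le(1-\delta)B(j).
\]
Then $\cE(J_*)-\cE(J)\ge\delta B(j)$, and stability follows because $\cE$ cannot decrease.

If the claim fails, take counterexamples $j_i\to0$ with $\delta_i\to0$, and put $\epsilon_i=\|j_i\|_{H^{-5}}$. Since $H^4\subset C^2$, optimizing~(\ref{fenchel}) gives $B(j_i)\ge c\|j_i\|^2_{H^{-4}}$. Since $\Gamma$ is smooth, the failure of the claim gives $B(j_i)\le C\epsilon_i^2$. A subsequence of $j_i/\epsilon_i$ therefore converges in $H^{-5}$ to some $\mu\ne0$. Applying~(\ref{fenchel}) to $\epsilon_i\zeta$ yields
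\[
\av{\zeta\mu}-\tfrac12\av{\chi\zeta^2}\le\tfrac12\av{\mu\,\Gamma\mu}
\]
for all smooth $\zeta$. Hence $\mu=\chi\zeta_0$ with $0\ne\zeta_0\in L^2(\chi)$, and $\av{\chi\zeta_0^2}\le\av{\chi\zeta_0L\zeta_0}$. But $\zeta_0$ is orthogonal to the translation modes, a contradiction.

Finally, take the ring kernel and $F=-F_0J^2$. Every solution satisfies $|\dot J|\ge|(\Gamma J)_+-F_0J^2|$ and $\int\av{\dot J^2}\dd t<\infty$. As $\Gamma$ has finite rank, the solution converges to a steady state along a sequence of times. The drives of steady states are critical points of $\av{\Phi(u')}-\frac12\av{u'\,\Gamma^{-1}u'}$ on the range of $\Gamma$, with critical value $\cE$.

This function of $u'$ is real analytic near $u$. Outside a thin collar of $\{u=0\}$ that is clear. Inside, use $u'$ as the transverse coordinate and rescale its positive range to $(0,1)$. By the \L ojasiewicz inequality, all steady states near $J_*$ then have the same value of $\cE$; compare~\cite{absil}. In the stable case, $\cE(J(t))\to\cE(J_*)$ for nearby solutions, which proves attraction. In the unstable case, a solution that starts with $\cE>\cE(J_*)$ must leave a fixed neighborhood of the translates of $J_*$.\eop

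\paragraph*{Proof of Theorem~\ref{t3}.}
The constants $c,C>0$ below do not depend on $\sigma$ or on the arena. We use two further properties of~(\ref{ft}). The expansion of ${\cal I}_0$ gives $R(1+x/\sigma)\to{\rm e}^{-x^2}$ in $C^2$ on bounded sets. At any fixed distance from the unit circle, $R$ and its first two derivatives are $O({\rm e}^{-c\sigma^2(1+|k|^2)})$, because ${\rm e}^{-\sigma^2(k^2+q^2)}{\cal I}_0(2\sigma^2kq)$ is an average of Gaussians centered on a circle of radius $q$.

On a period cell with wave number $1+o(1/\sigma)$, rescaled to wave number $1$, $\Gamma$ thus converges to the ring kernel in norm from $H^{-4}$ to $H^4$. If the drives converge in $C^2$, then $L$ converges in norm on $H^4$. Its nonzero eigenvalues, which agree with those on $L^2(\chi)$, converge as well. The unstable modes in (b) live on the smallest hexagonal torus. This proves (b).

\emph{Existence.} Let $k_m$ maximize $R$. Choose the wave number $\kappa=k_m+\sigma^{-3}=1+o(1/\sigma)$, and put $\eta=-R'(\kappa)\sim2/\sigma$. For large $\sigma$,
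\begin{equation}\label{Rb}
R(\kappa+x)-R(\kappa)\le-\eta x-x^2,\qquad|x|\le\tfrac1{10}.
\end{equation}
For $|x|\le1/2\sigma$ this follows from $R''\le-c\sigma^2$. For larger $|x|$ the left side is below $-\frac15$. Since $1-S$ is invertible at the stable states of Theorem~\ref{t1}, the implicit function theorem continues them, within their symmetry class, to steady states $J=\phi(u)$ of wave number $\kappa$.

\emph{Negative $\beta$.} Consider a grid of the ring kernel with $z>0$. Lemma~\ref{l2} gives $-sp'/p<\frac12$ on $(0,3)$, because $4s(6+5s)\le7(3+2s)(1+s)$ there. So $\sqrt{s-z}\,p$ and $sp$ increase on $(z,3)$. The first fact gives $\bar f\ge(z+3)/2$, that is, $|\beta|\ge z(z+3)/3$. Hence $\beta_1<-\frac43$, and $\beta\ge-0.9$ implies $z<\frac34$.

For such $z$ we have $\int_z^3(s-2z)(s-z)^{-1/2}\dd s>0$. Inserting the increasing factor $sp$ gives $b>2za$, and so $b<\gamma$ by~(\ref{hom}). The eigenvalues of $S$ therefore stay below $1$ if $\beta$ is replaced by $0$ in~(\ref{S}).

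\emph{Bloch decomposition.} On any compatible torus, $L$ preserves the classes of functions ${\rm e}^{i\xi\cdot x}\zeta$, where $\zeta$ has the periodicity of $J$ and $\xi$ lies in the Brillouin zone. For stripes, $\zeta$ depends on one coordinate and the zone is a strip. Let $k$ run over the reciprocal lattice, and put $\mu_k=\av{\chi\zeta{\rm e}^{-ik\cdot x}}$, so that $|\mu_k|\le C\|\zeta\|_\chi$. By Lemma~\ref{l1} it suffices to show that
\[
Q_\xi(\zeta)=\sum_k\hat\Gamma(k+\xi)|\mu_k|^2-\|\zeta\|_\chi^2
\]
is negative for $\zeta\ne0$, except on the translation modes at $\xi=0$.

Write $\zeta=e\cdot\nabla u+\zeta_\perp$ orthogonally in $L^2(\chi)$, with $e$ parallel to $k_1$ for stripes, and let $w=\|\zeta_\perp\|_\chi$. Let $Q^+$ be $Q_0$ with $\beta_\sigma$ replaced by $\max(\beta_\sigma,0)$ in the term $k=0$. The translation modes have $\mu_0=0$, so they remain exact null vectors. Convergence of the eigenvalues and the preceding step give $Q^+\le-cw^2$.

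\emph{Small $\xi$.} Let $|\xi|\le\xi_0\le\frac1{10}$. Put $m_k=|e\cdot k||\hat J_k|$. Then $m_k=m_{-k}\le C|e|$ and $|\mu_k|=m_k+O(w)$. Expand the exponentially small parts of $\hat\Gamma(k+\xi)$ in $\xi$. Their linear terms, multiplied by $m_k^2$, cancel between $k$ and $-k$. Hence
\begin{multline*}
Q_\xi\le Q^++\sum_{|k|=\kappa}[R(|k+\xi|)-R(\kappa)]\,|\mu_k|^2\\
+C{\rm e}^{-c\sigma^2}(|\xi|^2|e|^2+w^2).
\end{multline*}
For a pair $\pm k$ of length $\kappa$, let $x_\pm=|k\pm\xi|-\kappa$ and $X^2=x_+^2+x_-^2$. In components along and across $k$, we have $X^2\ge c\xi_\parallel^2$ and $x_++x_-\ge c\xi_\perp^2$. By~(\ref{Rb}), the pair contributes at most
\begin{multline*}
-[\eta(x_++x_-)+X^2]m_k^2+C(\eta+X)X(m_kw+w^2)\\
\le-c\eta|\xi|^2m_k^2+C(\eta+\xi_0)^2w^2 .
\end{multline*}
The sum of $m_k^2$ over these pairs is at least $c|e|^2$. Fix $\xi_0$ small and then take $\sigma$ large. We obtain $Q_\xi\le-c\eta|\xi|^2|e|^2-cw^2$, as required.

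\emph{Other $\xi$.} Let $|\xi|\ge\xi_0$. No point $k+\xi$ is then near the origin. By compactness and the chord argument after eq.~(\ref{norm}), a sufficiently thin fixed annulus around the unit circle contains at most one point $k+\xi$ for a grid. For stripes it contains at most two, and they are neighbors. All other terms of the sum are negligible. Bounding the remaining terms by the largest eigenvalue of their Gram matrix gives
\[
Q_\xi\le[\lambda-1+o(1)]\,\|\zeta\|_\chi^2
\]
uniformly in $\xi$. Here $\lambda=3/2\gamma<1$ for a grid and $\lambda=(1+|a|)/2\gamma<1$ for stripes. This proves (a).\eop

\end{document}
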